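# Enforcing Browser Anonymity against Scripts with an Attribute Budget

Claude

*Autonomous unpublished manuscript*

**Abstract:** Besson, Bielova and Jensen defend against fingerprinting by randomising browser configurations so that no user is identified with probability above $t$. For an unknown script, their mechanism guarantees only that a user keeps her configuration with probability $t$. We determine how far this can be improved when the unknown script reads at most $q$ binary attributes and users may report any attribute vector. Consider $N$ users whose configurations have Littlestone dimension at most $D$, where $D\ge2$, and let $2/N\le t\le1/2$. In the worst case over such populations, the optimal odds of switching configuration are
$$\Theta\Big(\big(\tfrac1t-1\big)\cdot\min\big\{2^q/N,\ qN^{-1/D},\ 1\big\}\Big),$$
with absolute constants. The upper bound is achieved in polynomial time, and the lower bound comes from linear codes. We also construct, for every $\varepsilon\in(0,1)$ and large $N$, a population that separates known from unknown scripts at budget $\lfloor(1+\varepsilon)\log_2N\rfloor$. Each known deterministic script can be countered with at most $N^\varepsilon/t$ expected switches. Against an unknown one, no mechanism improves on the usability of Besson *et al.* by more than a factor $1+\varepsilon$.

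**Key-words:** privacy enforcement, browser fingerprinting, privacy budget, Littlestone dimension, lower bounds

## 1 Introduction

A fingerprinting script recognises a visitor from attributes of her browser, such as the fonts she has installed. Besson, Bielova and Jensen [4] counter it by making users switch configuration at random. They require *$t$-privacy*: no output of the script gives any user a posterior probability above $t$. Subject to this, they maximise *usability*, the expected number of users who keep their own configuration.

They treat two situations. If the script is known, a linear program gives the best randomisation. If nothing is known about it, a fixed mechanism gives $N$ users usability at least $tN$. An intermediate situation arises when the browser cannot analyse the script but can limit how many attributes it reads [7, 9]. We study how much usability such a budget can restore.

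**Example 1.** Take $N=10^6$ users, each with one font that nobody else has, and let $t=1/100$. Against unrestricted scripts the optimal usability is $tN$, so users switch 99% of the time. Now allow a script to test only 50 fonts. Let a switching user report each font independently with probability $1/51$. Theorem 1 and Lemma 2 below show that switching 2% of the time gives $t$-privacy against every such script.

### 1.1 Known and unknown scripts

In Example 1, a deterministic script within the budget produces at most 51 outputs on the population. A known deterministic script with $\ell$ outputs can always be countered with $\ell/t$ expected switches (Corollary 1). One might hope that when every script within the budget has few outputs, an unknown script is also cheap to counter.

We show that this fails, and determine by how much. The relevant parameter is the *dimension* of the population: the largest $D$ such that some deterministic script reading $D$ attributes produces $2^D$ different outputs on it. Example 1 has dimension 1. At dimension 2, a known deterministic script with budget $q$ needs $O(q^2/t)$ switches. For large $N$ and fixed $t\le 1/2$, an unknown one can force $\Omega(2^q/t)$. Small dimension still helps, but beyond the generic bound it guarantees only a saving of order $N^{1/D}/q$ in the odds of switching.

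### 1.2 Attacker model and assumptions

As in [4], the attacker has unbounded computing power, knows the population and the mechanism, and has a uniform prior on identities. He observes one run of his script.

Configurations are vectors of binary attributes. The script may be adaptive and probabilistic, but reads at most $q$ attributes. Our mechanisms for unknown scripts assume that a user can report any vector, including one that no real user has. Our lower bounds apply to all mechanisms, so they remain valid when some switches are forbidden.

### 1.3 Organisation of the paper

Section 2 recalls the model of [4] and some facts on decision trees. Section 3 introduces budgets, and Section 4 relates enforcement to a covering problem. Section 5 gives an algorithm for that problem, and Section 6 constructs hard populations. Section 7 combines the two into the main results. Section 8 compares them with earlier work, and Section 9 concludes. All proofs are in the Appendix.

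### 1.4 Contributions

Under the assumptions of Section 1.2, we prove the following.

- **Matching bounds.** For $D\ge2$ and $2/N\le t\le1/2$, we determine the worst-case odds of switching up to absolute constants, for all $N$ and $q$ (Theorem 6). The algorithm runs in polynomial time and does not need to know $D$.
- **Thresholds in the number of outputs.** Fix $D\ge2$, and take $\log_2N\le q\le N^{o(1)}$ and $t$ as above. Suppose that deterministic scripts have at most $\ell$ outputs. The guaranteed saving is $N^{1/D+o(1)}$ throughout the range $\binom q{\le D}\le\ell<\binom q{\le D+1}$ (Corollary 2).
- **A separation.** There are populations with $O(\log N)$ attributes on which, for fixed $t$, knowing a deterministic script multiplies usability by almost $1/t$ (Theorem 7). No larger factor than $1/t$ is possible.
- **An extremal bound in learning theory.** We determine, up to absolute constants, the largest fractional clique number of a contradiction graph of a class of given size and Littlestone dimension at most $D\ge 2$ (Corollary 3).

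## 2 Background on channels and decision trees

Let $I$ be a set of $N$ identities and $S=\{0,1\}^d$ the set of configurations. A *population* $\mathcal U$ gives each user $i$ a configuration $s_i$. We write $H=\{s_i: i\in I\}$. Throughout, $1/N<t<1$ and $k=1/t$.

A mechanism is a channel $\mathcal R$ from $I$ to $S$, given by a stochastic matrix $R$. We write $R_i(C)=\sum_{z\in C}R[i,z]$. A script is a channel $\mathcal P$ from $S$ to a finite set of outputs. The cascade $\mathcal R\otimes\mathcal P$ has matrix $RP$.

**Definition 1** (Privacy and usability [4])**.** The cascade $\mathcal R\otimes\mathcal P$ is *$t$-private* if $(RP)[i,o]\le t\sum_j(RP)[j,o]$ for all users $i$ and outputs $o$. The *usability* of $\mathcal R$ is $\mathbb U(\mathcal R)=\sum_iR[i,s_i]$.

The mechanism of [4, Section 7] is $t$-private for every script. Its usability is at least $tN$, with equality when the $s_i$ are distinct.

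For a nonempty set $A\subseteq S$, let $L_j(A)$ be the largest number of leaves that members of $A$ reach in a decision tree of depth at most $j$. The *dimension* $\dim A$ is the largest $j$ with $L_j(A)=2^j$. This is the Littlestone dimension [12]. The dimension of a population is $\dim H$, which is at most $\log_2N$.

Both $L_j$ and $\dim$ are monotone under inclusion, and $\dim A=0$ exactly when $|A|=1$. If an attribute splits $A$ into nonempty parts $A_0$ and $A_1$, then
$$L_j(A)\ge L_{j-1}(A_0)+L_{j-1}(A_1).$$
Hence one of the two parts has smaller dimension than $A$. We also use the Sauer–Shelah lemma for trees [5]:
$$\dim A\le D\ \Longrightarrow\ L_q(A)\le\binom q{\le D}:=\sum_{j=0}^D\binom qj.\tag{1}$$

## 3 Modelling scripts with a budget

**Definition 2.** Let $q\ge1$ be an integer. A *deterministic $q$-script* is a decision tree of depth at most $q$ whose leaves carry outputs. A *$q$-script* runs a randomly chosen deterministic $q$-script. A *$q$-view* is a subset of $S$ obtained by fixing the values of at most $q$ attributes.

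Let $\mathcal P_q$ be the script that picks a uniformly random set of at most $q$ attributes and outputs their names and values.

**Lemma 1.** *The following are equivalent.*

1. *$\mathcal R\otimes\mathcal P$ is $t$-private for every $q$-script $\mathcal P$.*
2. *$\mathcal R\otimes\mathcal P$ is $t$-private for every deterministic $q$-script $\mathcal P$.*
3. *$\mathcal R\otimes\mathcal P_q$ is $t$-private.*
4. *For every user $i$ and every $q$-view $C$,*
$$k\,R_i(C)\le\sum_jR_j(C).\tag{2}$$

We call such a mechanism *$q$-safe*. By item 3, our lower bounds also apply to the linear program of [4, Section 5] for one known probabilistic script.

We measure a mechanism by its *odds of switching*, $(N-\mathbb U)/\mathbb U$. A constant-factor estimate of the odds gives constant-factor estimates of both the usability and the number of switches. The guarantee $\mathbb U\ge tN$ of [4] corresponds to odds $k-1$, which we take as the unit.

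**Definition 3** (Cost)**.** Let $\mathbb U^*$ be the largest usability of a $q$-safe mechanism. The *cost* $\mathbb C_q(\mathcal U,t)$ is defined by
$$\mathbb U^*=\frac N{1+(k-1)\,\mathbb C_q(\mathcal U,t)}.$$

The cost lies in $[0,1]$. Cost 0 means that nobody has to switch. Cost 1 means that the budget allows no improvement on $tN$.

## 4 Reduction to covering

### 4.1 From covers to mechanisms

A user can show her configuration when enough switching users imitate each of her views. This is cheap if one fake configuration imitates views of many users.

**Definition 4** (Cover)**.** Let $\mathcal F$ be a family of subsets of $S$, and let $\tau\ge1$. A distribution $\mu$ on $S$ is a *$\tau$-cover* of $A\subseteq S$ if $\mu(C)\ge1/\tau$ for every $C\in\mathcal F$ that meets $A$. Unless stated otherwise, $\mathcal F$ is the family of $q$-views.

**Theorem 1.** *Let $\mu$ be a $\tau$-cover of $H$ for a family $\mathcal F$, and define $\lambda\in(0,1)$ by*
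$$\frac{1-\lambda}\lambda=\frac{(k-1)\tau}{N-k}.$$
*Let each user keep her configuration with probability $\lambda$, and otherwise report a sample from $\mu$. This mechanism satisfies (2) for all $i$ and all $C\in\mathcal F$. Its usability is at least $\lambda N\ge N-k\tau$. For $q$-views, it follows that $\mathbb C_q(\mathcal U,t)\le\tau/(N-k)$.*

The mechanism is a form of randomised response [15]. It does not need to know how many users hold each configuration of $H$.

**Corollary 1** (Known scripts)**.** *If a deterministic script has $\ell$ outputs on $H$, then $t$-privacy can be enforced for it with usability at least $N-k\ell$. For a deterministic $q$-script and a population of dimension at most $D$, we have $\ell\le\binom q{\le D}$.*

### 4.2 From random views to lower bounds

Conversely, enforcement is expensive when no configuration imitates many users.

**Theorem 2.** *For each user $i$, let $V_i$ be a random $q$-view that always contains $s_i$, and put $g_i(z)=\Pr[z\in V_i]$. Suppose that $\sum_ig_i(z)$ is at most $\Gamma$ for all $z\in S$, and at most $\Gamma_0$ for all $z\in H$. Then the usability $\mathbb U$ of every $q$-safe mechanism satisfies*
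$$k\,\mathbb U\le\Gamma_0\,\mathbb U+\Gamma\,(N-\mathbb U).$$

For distinct configurations and $q=d$, the choice $V_i=\{s_i\}$ gives $\Gamma=\Gamma_0=1$. Thus $\mathbb U\le tN$, as claimed in Example 1.

## 5 Enforcement algorithm

The uniform distribution on $S$ is a $2^q$-cover of $H$, and the uniform distribution on $H$ is an $|H|$-cover. We now construct a cover that can be much better than both.

### 5.1 Sets with small minorities

For an attribute, consider the smaller of the two parts into which it splits $A$. Let $m(A)$ be the largest size of this part over all attributes. Then $m(A)=0$ exactly when $|A|=1$.

Let $z^*$ be the attribute-wise majority of $A$, with ties broken arbitrarily. The distribution $\mu_A$ is sampled in two steps.

1. Select each member of $A$ independently with probability $1/(q\,m(A)+1)$.
2. Flip every attribute of $z^*$ on which some selected member disagrees with $z^*$.

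**Lemma 2.** *If $|A|\ge2$, then $\mu_A$ is a $4q\,m(A)$-cover of $A$.*

In Example 1 we have $m(H)=1$, and $\mu_H$ is the distribution described there. It is a 200-cover, so at most $100\cdot200$ users switch in expectation.

### 5.2 Splitting algorithm

Suppose that $A_0$ has a $\tau_0$-cover and $A_1$ has a $\tau_1$-cover. Mixing them in the ratio $\tau_0:\tau_1$ gives a $(\tau_0+\tau_1)$-cover of $A_0\cup A_1$. The algorithm of Fig. 1 chooses between this rule and Lemma 2.

```
Cover(A):
  if A = {s} then return (1, point mass at s)
  split A into A0, A1 by the first attribute with min(|A0|,|A1|) = m(A)
  (c0, mu0) := Cover(A0)
  (c1, mu1) := Cover(A1)
  if 4*q*m(A) <= c0 + c1
    then return (4*q*m(A), mu_A)
    else return (c0 + c1, (c0*mu0 + c1*mu1)/(c0 + c1))
```
Figure 1: The splitting algorithm.

Write $c(A)$ for the number returned. The distribution returned is a $c(A)$-cover of $A$, represented by a weighted partition of $A$. For $|A|=n$, it is computed in $O(n^2d)$ operations and sampled in $O(nd)$ operations.

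**Theorem 3.** *If $D\ge1$ and $\dim A\le D$, then $c(A)\le4e\,q\,|A|^{1-1/D}$.*

### 5.3 Populations with few outputs

By (1), dimension $D$ implies that deterministic $q$-scripts have at most $\binom q{\le D}$ outputs. The exponent of Theorem 3 holds under a weaker assumption on the number of outputs, at the price of a larger leading factor.

**Theorem 4.** *Let $D\ge1$ and $\ell=L_q(H)$. If $\ell<\binom q{\le D+1}$, then*
$$c(H)\le4q\,(q+D-1)\,\ell\,|H|^{1-1/D}.$$

## 6 Populations that are hard to cover

**Definition 5** (Code population)**.** Let $p$ be a prime, $r\ge1$ an integer and $0<\eta<1/p$. Take vectors $u_1,\dots,u_N\in\mathbb F_p^r$ and a linear map $E:\mathbb F_p^r\to\mathbb F_p^M$. Suppose that for $i\ne j$ the words $Eu_i$ and $Eu_j$ agree in at most $(1/p+\eta)M$ positions. The associated *$(p,r,\eta)$-code population* has one attribute for each pair $(x,y)\in\{1,\dots,M\}\times\mathbb F_p$, and
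$$s_i(x,y)=1\iff(Eu_i)_x=y.$$

The configurations are distinct, and each has a fraction $1/p$ of ones.

**Lemma 3.** *If $2\le N\le p^r$, there is a $(p,r,\eta)$-code population of $N$ users with $M=\lceil\eta^{-2}\ln N\rceil$. Every $(p,r,\eta)$-code population has dimension at most $r$.*

Fix an integer $a\ge2$. To draw $V_i$, pick $a$ attributes on which $s_i$ is 1 and $a$ attributes on which $s_i$ is 0, uniformly and independently. Fix them to their values in $s_i$. This gives a $2a$-view containing $s_i$.

The two kinds of attributes exclude different fakes. A sparse configuration cannot contain most of the ones of many users. A dense configuration is unlikely to match the zeros. The next theorem makes this quantitative.

**Theorem 5.** *Let $2/a\le\gamma\le1$, $0<\delta<1$ and $\eta=\delta\gamma^2/p$. On a $(p,r,\eta)$-code population, the views above satisfy the assumptions of Theorem 2, for any $q\ge2a$, with*
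$$\Gamma=N\Big(\frac{1+\gamma}2\Big)^{2a}+\frac1{1-\delta}\max\Big\{1,\frac{p-1}{a-1}\Big\},\qquad\Gamma_0=1+N\Big(\frac1p+\eta\Big)^a.$$

## 7 Enforcing $t$-privacy for any $q$-script

### 7.1 The worst-case cost

Put
$$\Phi=\Phi(N,q,D)=\min\Big\{\frac{2^q}N,\ \frac q{N^{1/D}},\ 1\Big\}.$$

**Theorem 6** (Worst-case cost)**.** *Let $N\ge4$, $q\ge1$ and $D\ge2$ be integers, and let $2/N\le t\le1/2$.*

1. *Every population of $N$ users with dimension at most $D$ has $\mathbb C_q(\mathcal U,t)\le22\,\Phi$. A mechanism meeting this bound can be computed and sampled in polynomial time.*
2. *Some population of $N$ users with dimension at most $D$, not depending on $t$, has $\mathbb C_q(\mathcal U,t)\ge\Phi/312$.*

The three terms of $\Phi$ come from uniformly random fakes, the splitting algorithm and the mechanism of [4]. In the worst case, no method beats the best of the three by more than a constant factor. When $q\ge2D+4$, the hard population has $O(q^4N^{3/D}\log N)$ attributes.

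**Example 2.** Take $D=2$ and $2^q\le\sqrt N$, so that $\Phi=2^q/N$. On the hard population, each known deterministic $q$-script can be countered with $k\binom q{\le2}$ expected switches. Every $q$-safe mechanism makes at least $\min\{N/2,\ (k-1)2^q/624\}$.

### 7.2 Dependence on the number of outputs

Theorem 4 lets us replace the dimension by the quantity that governs Corollary 1.

**Corollary 2** (Thresholds)**.** *Fix $D\ge2$ and let $N\to\infty$, with $\log_2N\le q\le N^{o(1)}$ and $2/N\le t\le1/2$. Let*
$$\binom q{\le D}\le\ell<\binom q{\le D+1}.$$
*Consider the populations of $N$ users on which every deterministic $q$-script has at most $\ell$ outputs. Their largest cost is $N^{-1/D+o(1)}$.*

The exponent is therefore a step function of $\ell$. Raising $\ell$ by one, from $\binom q{\le D+1}-1$ to $\binom q{\le D+1}$, multiplies the worst-case cost by $N^{1/(D(D+1))+o(1)}$.

### 7.3 The value of knowing the script

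The constants of Theorem 6 leave room for a constant-factor gain over [4] when $\Phi$ is close to 1. The next example excludes that gain, although every deterministic script on it is cheap to counter.

**Theorem 7** (Separation)**.** *Let $0<\varepsilon<1$, let $N$ be sufficiently large, and put $q=\lfloor(1+\varepsilon)\log_2N\rfloor$. There is a population of $N$ users with $O_\varepsilon(\log N)$ attributes such that, for all $1/N<t<1$:*

1. *for each deterministic $q$-script, $t$-privacy can be enforced with usability at least $N-N^\varepsilon/t$;*
2. *every $q$-safe mechanism has usability at most $(1+\varepsilon)\,tN$.*

## 8 Related work and Discussion

### 8.1 Fingerprinting and anonymity

The channel model, $t$-privacy and usability are due to Besson *et al.* [4]. They observe that their program-independent mechanism can lose usability because a particular script may fail to distinguish some configurations. Theorems 6 and 7 determine how much of this loss can be recovered, in the worst case, from a budget alone.

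The Privacy Budget proposal [7] would limit the data that a site can obtain about a user. Gulyás *et al.* [9] study how an attacker should choose attributes under such a limit. We study the defender's best randomisation.

Terrovitis *et al.* [14] define $k^m$-anonymity, which protects set-valued records against an attacker who knows at most $m$ items. They enforce it by generalising items. Our views also record absent items, which is essential to Theorem 5.

With a uniform prior, $t$-privacy bounds the pointwise maximal leakage by $\ln(tN)$. Grosse *et al.* [8] study optimal mechanisms under that constraint. Their observer sees the whole randomised value, which corresponds to $q=d$.

### 8.2 Private learning

Our covering problem also occurs in learning theory. Alon *et al.* [2] regard $H$ as a concept class and define its *contradiction graph* of order $q$. The vertices are the labelled samples of length $q$ consistent with $H$. Two samples are adjacent if they give some point different labels.

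They show that the fractional clique number $\omega_q^*(H)$ of this graph is the least $\tau$ for which $H$ has, in our terms, a $\tau$-cover. They prove that $\omega_q^*\le2^q$. For a fixed class, they also prove that $\omega^*_q$ either equals $2^q$ for all $q$ or is polynomially bounded, and that the second case characterises pure private learnability.

Feldman and Xiao [6], using a bound of Aaronson [1], show that lines in finite planes have Littlestone dimension 2 but unbounded pure private sample complexity. Together, [2] and [6] already imply that dimension alone gives no polynomial bound on $\omega^*_q$. Our code populations generalise that example. The bounds of [6] concern logarithmic quantities up to constant factors, so they do not determine the exponent of the class size. We obtain that exponent and the dependence on $q$.

**Corollary 3.** *Let $N\ge4$, $q\ge1$ and $D\ge2$. Among classes of $N$ concepts with Littlestone dimension at most $D$, the largest value of $\omega_q^*$ lies between $1/156$ and $4e$ times*
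$$\min\{2^q,\ qN^{1-1/D},\ N\}.$$

To our knowledge, neither the upper bound $O(qN^{1-1/D})$ nor its optimality was known.

### 8.3 Origin of the techniques

Lemma 2 extends the use of sparse random hypotheses for point functions by Beimel *et al.* [3]. Splitting a set of bounded dimension until every attribute is nearly constant is an idea from the stable regularity lemma of Malliaris and Shelah [13]. Theorem 3 lets the stopping threshold depend on the size of the set, which gives the exact exponent and a constant independent of $D$. Lemma 3 is the usual random linear code argument. The Cauchy–Schwarz step in Theorem 5 follows the standard proof of the Johnson bound [11].

## 9 Conclusions and further work

For binary attributes, dimension at most $D\ge2$ and $2/N\le t\le1/2$, a budget of $q$ attributes divides the worst-case odds of switching by $\Theta(\max\{N/2^q,\ N^{1/D}/q,\ 1\})$. Knowing a deterministic script can be worth much more.

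We have not optimised the constants in Theorem 6, and Corollary 2 leaves a gap that is polynomial in $q$. Our mechanisms may also report vectors that no real browser has. The lower bounds persist if such vectors are forbidden, but the best usability under that restriction remains to be determined.

## Appendix

**Proof of Lemma 1.** Item 1 implies items 2 and 3. Item 2 implies item 4, by the script that tests membership in $C$. Item 3 implies item 4, because the indicator of each $q$-view is a positive multiple of a column of $\mathcal P_q$.

Assume item 4. The inputs that reach a leaf of a tree of depth at most $q$ form a $q$-view or the empty set. So every column of a $q$-script is a nonnegative combination of indicators of $q$-views. The same combination of the inequalities (2) gives item 1. □

**Proof of Theorem 1.** Let $C\in\mathcal F$. If $s_i\notin C$, then $R_i(C)=(1-\lambda)\mu(C)\le R_j(C)$ for all $j$, and (2) follows from $k\le N$. If $s_i\in C$, then $\mu(C)\ge1/\tau$, and
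$$\sum_jR_j(C)-kR_i(C)\ge(N-k)(1-\lambda)\mu(C)-(k-1)\lambda\ge0.$$

The usability is at least $\lambda N$, so the odds of switching are at most $(k-1)\tau/(N-k)$. This gives the bound on the cost. Since $\tau\ge1$ and $k\le N$,
$$(1-\lambda)N=\frac{N(k-1)\tau}{N-k+(k-1)\tau}\le\frac{N(k-1)\tau}{N-1}\le k\tau.\qquad\square$$

**Proof of Corollary 1.** Let $\mathcal F$ consist of the preimages of the outputs. For each of the $\ell$ outputs attained on $H$, choose a configuration that produces it. The uniform distribution on these configurations is an $\ell$-cover of $H$ for $\mathcal F$. Inequality (2) for $\mathcal F$ is exactly $t$-privacy, so Theorem 1 applies. The last claim is (1). □

**Proof of Theorem 2.** Since $s_i\in V_i$, inequality (2) gives $kR[i,s_i]\le\sum_jR_j(V_i)$. Taking expectations and summing over $i$,
$$k\,\mathbb U\le\sum_j\sum_zR[j,z]\sum_ig_i(z).$$
The entries $R[j,s_j]$ have total mass $\mathbb U$, and their inner sums are at most $\Gamma_0$. The other entries have total mass $N-\mathbb U$, and their inner sums are at most $\Gamma$. □

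**Proof of Lemma 2.** Put $y=q\,m(A)\ge1$. A view that meets $A$ fixes a set $T$ of at most $q$ attributes to their values in some $s\in A$. Let $B$ be the set of members of $A$ that disagree with $z^*$ on an attribute of $T$ where $s$ agrees with $z^*$. Then $|B|\le y$ and $s\notin B$.

If $s$ is selected and no member of $B$ is, the sample agrees with $s$ on $T$. This has probability at least
$$\frac1{y+1}\Big(\frac y{y+1}\Big)^y=\frac1y\Big(1+\frac1y\Big)^{-(y+1)}\ge\frac1{4y},$$
because $(1+1/y)^{y+1}$ is decreasing and equals 4 at $y=1$. □

**Proof of Theorem 3.** We use induction on $n=|A|$, for all $D$ at once. The case $n=1$ is immediate. For $n\ge2$, the algorithm splits $A$ into two parts, each of size at least $m(A)$. One part, $A'$, has dimension at most $D-1$. Put $n'=|A'|$.

If $D=1$, then $n'=1$, so $m(A)=1$ and $c(A)\le4q$.

Let $D\ge2$. If $m(A)\le e\,n^{1-1/D}$, the bound $c(A)\le4q\,m(A)$ suffices. Otherwise $n'>e\,n^{(D-1)/D}$. Since $e^{1/(D-1)}\ge D/(D-1)$, we get
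$$(n')^{1-\frac1{D-1}}\le n'\,e^{-\frac1{D-1}}\,n^{-\frac1D}\le\Big(1-\frac1D\Big)n'\,n^{-\frac1D}.$$
By concavity of $x\mapsto x^{1-1/D}$,
$$(n-n')^{1-\frac1D}\le n^{1-\frac1D}-\Big(1-\frac1D\Big)n'\,n^{-\frac1D}.$$
Apply the induction hypothesis to $A'$ with $D-1$ and to $A\setminus A'$ with $D$. Adding the two displays gives
$$c(A)\le c(A')+c(A\setminus A')\le4e\,q\,n^{1-1/D}.\qquad\square$$

**Proof of Theorem 4.** Call a nonempty set $A\subseteq H$ *$r$-rich* if $L_j(A)\ge\binom j{\le r}$ for all $0\le j\le q$. Splitting $A$ into two nonempty parts shows, by induction on $j$, that $L_j(A)\ge\min\{|A|,j+1\}$. So every set with more than $q$ elements is 1-rich.

Put $K_r=4q(q+r-1)\ell$. We prove the following by induction on $r\ge1$:

> If a nonempty set $A\subseteq H$ is not $(r+1)$-rich, then $c(A)\le K_r|A|^{1-1/r}$.

The theorem is the case $A=H$, $r=D$.

Fix $j\le q$ with $L_j(A)<\binom j{\le r+1}$. Let $\bar m=q$ if $r=1$, and $\bar m=|A|^{1-1/r}$ otherwise. Walk down the recursion tree of the algorithm from $A$, treating each visited set $Q$ as follows.

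- If $m(Q)\le\bar m$, stop and call $Q$ *terminal*.
- Otherwise, if both parts of $Q$ are $r$-rich, call $Q$ a *fork* and visit both.
- Otherwise, *discard* one part that is not $r$-rich and visit the other.

The terminal and discarded sets partition $A$, and $c(A)$ is at most the sum of their values of $c$. Each discarded set has more than $\bar m$ elements.

*Terminal sets.* Suppose that a branch of the walk contains $j$ forks. Build a decision tree that asks the splitting attributes of its first $j$ forks, in order. If the answers leave the branch at the $h$-th fork, continue with an optimal tree of depth $j-h$ for the $r$-rich part on that side. Counting also the leaf at the end of the branch, Pascal's rule gives
$$L_j(A)\ge1+\sum_{h=1}^j\binom{j-h}{\le r}=\binom j{\le r+1},$$
a contradiction.

The attributes of the forks therefore form a decision tree of depth less than $q$. It sends different terminal sets to different leaves, so there are at most $\ell$ terminal sets. Each has $c\le4q\bar m$, for a total of at most $4q\bar m\ell$.

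*Discarded sets.* If $r=1$, nothing is discarded, since sets with more than $q$ elements are 1-rich. Thus $c(A)\le4q^2\ell=K_1$.

If $r\ge2$, the induction hypothesis gives, for each discarded set $Q$,
$$c(Q)\le K_{r-1}\,|Q|\,\bar m^{-1/(r-1)}=K_{r-1}\,|Q|\,|A|^{-1/r}.$$
Summing over all the sets, $c(A)\le(K_{r-1}+4q\ell)|A|^{1-1/r}=K_r|A|^{1-1/r}$. □

**Proof of Lemma 3.** Take distinct vectors $u_1,\dots,u_N$ and a uniformly random linear map $E$. For $i\ne j$, the number of agreements between $Eu_i$ and $Eu_j$ is binomial with parameters $M$ and $1/p$. By Hoeffding's inequality [10], it exceeds $(1/p+\eta)M$ with probability at most $e^{-2\eta^2M}\le N^{-2}$. There are fewer than $N^2$ pairs, so a suitable $E$ exists.

Now take a tree of depth $h$ in which the population reaches $2^h$ leaves, and follow the branch on which all answers are 1. Each answer imposes an equation $(Eu)_x=y$ on $u\in\mathbb F_p^r$. The solutions of the equations imposed so far form a nonempty affine subspace. This subspace shrinks strictly at each step, because some user reaches the same node and answers 0. Hence $h\le r$. □

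**Proof of Theorem 5.** For $j\ne i$, the configuration $s_j$ contains at most a fraction $1/p+\eta$ of the ones of $s_i$. So $g_i(s_j)\le(1/p+\eta)^a$, which gives $\Gamma_0$.

To obtain $\Gamma$, fix $z\in S$ and put $\rho=1/p$ and $\sigma^2=\rho(1-\rho)$. Let $\theta$ be the fraction of ones in $z$. Let $\varphi_i$ be this fraction among the attributes where $s_i=1$, and $\psi_i$ the fraction among those where $s_i=0$. Put $\Delta_i=\varphi_i-\psi_i$. From $\theta=\rho\varphi_i+(1-\rho)\psi_i$ we obtain
$$\varphi_i=\theta+(1-\rho)\Delta_i,\qquad1-\psi_i=1-\theta+\rho\Delta_i.$$
Therefore $g_i(z)=\varphi_i^a(1-\psi_i)^a=G(\Delta_i)$, where
$$G(\Delta)=\big(\theta+(1-\rho)\Delta\big)^a\big(1-\theta+\rho\Delta\big)^a.$$

Let $J=\{i:\Delta_i>\gamma\}$. For $i\notin J$, the inequality of arithmetic and geometric means gives
$$g_i(z)\le\Big(\frac{1+\Delta_i}2\Big)^{2a}\le\Big(\frac{1+\gamma}2\Big)^{2a}.$$
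These users account for the first term of $\Gamma$. We may assume that $J$ is nonempty, which forces $0<\theta<1$.

*Step 1: a bound on $Z=\sum_{i\in J}\Delta_i^2$.* Let $\langle f,f'\rangle$ be the average of $ff'$ over all attributes, and put $f_i=s_i-\rho$. Then
$$\langle f_i,f_i\rangle=\sigma^2,\qquad\langle f_i,f_j\rangle\le\rho\eta\quad(i\ne j),\qquad\langle z-\theta,f_i\rangle=\sigma^2\Delta_i.$$
Apply the Cauchy–Schwarz inequality to $z-\theta$ and $\sum_{i\in J}\Delta_if_i$. The coefficients $\Delta_i$ are positive and sum to at most $Z/\gamma$, so
$$\sigma^4Z^2\le\theta(1-\theta)\Big(\sigma^2Z+\frac{\rho\eta}{\gamma^2}Z^2\Big).$$
We have $\rho\eta/\gamma^2=\delta\rho^2$ and $\theta(1-\theta)\le1/4\le(1-\rho)^2$. The term in $Z^2$ on the right is thus at most $\delta\sigma^4Z^2$. Hence
$$Z\le\frac{\theta(1-\theta)}{(1-\delta)\,\sigma^2}.\tag{3}$$

*Step 2: comparison of $G(\Delta_i)$ with $\Delta_i^2$.* Since $\varphi_i\le1$ and $\psi_i\ge0$,
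$$\Delta_i\le\Delta^*:=\min\Big\{\frac{1-\theta}{1-\rho},\ \frac\theta\rho\Big\}\le1.$$
On $(0,\Delta^*]$, both linear factors of $G$ lie in $(0,1]$. So $G'/G\ge a(1-\rho)+a\rho=a$ there, and $G(\Delta)/\Delta^2$ is nondecreasing on $[2/a,\Delta^*]$. This interval contains $\Delta_i$ for all $i\in J$.

At $\Delta^*$, one linear factor equals 1 and the other equals $\Delta^*$, so $G(\Delta^*)=(\Delta^*)^a$. With (3), this gives
$$\sum_{i\in J}g_i(z)\le Z\,(\Delta^*)^{a-2}\le\frac W{1-\delta},\qquad\text{where } W=\frac{\theta(1-\theta)}{\rho(1-\rho)}\,(\Delta^*)^{a-2}.$$

*Step 3: a bound on $W$.* If $\theta\le\rho$, then $W\le1$, because $\rho\le1/2$ and $\Delta^*\le1$.

If $\theta>\rho$, then $\Delta^*=(1-\theta)/(1-\rho)$. Put $v=1-\Delta^*$, so that $\theta/\rho=1+(p-1)v$. Then
$$W=\big(1+(p-1)v\big)(1-v)^{a-1}\le\max\Big\{1,\frac{p-1}{a-1}\Big\}\big(1+(a-1)v\big)(1-v)^{a-1}.$$
The product of the last two factors is at most $e^{(a-1)v}e^{-(a-1)v}=1$. This yields the second term of $\Gamma$. □

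**Proof of Theorem 6.** *Part 1.* Since $k\le N/2$, Theorem 1 turns a $\tau$-cover into the bound $\mathbb C_q\le2\tau/N$. The uniform distribution on $S$ gives $2\cdot2^q/N$. Theorem 3 gives $8e\,qN^{-1/D}$, and $8e<22$. The mechanism of [4] gives 1. Comparing $2^{q+1}/N$, $2c(H)/N$ and 1 selects a suitable mechanism without knowledge of $D$.

*Part 2.* We construct a population with $N$ distinct configurations and dimension at most $D$, together with random $q$-views, such that
$$\Gamma\le156/\Phi\qquad\text{and}\qquad\Gamma_0\le3/2.\tag{4}$$
This suffices. As $k\ge2$, Theorem 2 bounds the odds of switching from below by $(k-3/2)/\Gamma\ge(k-1)/(2\Gamma)$. The cost is then at least $\Phi/312$.

If $q\le7$, take the $N$ unit vectors, which have dimension 1. Let $V_i$ fix attribute $i$ to 1. Then $\Gamma_0=1$ and $\Gamma=N\le128/\Phi$.

Let $q\ge8$. Put $a=\lfloor q/2\rfloor\ge4$ and $r=\min\{D,a-2\}\ge2$. By Bertrand's postulate, there is a prime $p$ with $N^{1/r}\le p\le2N^{1/r}$. Apply Lemma 3 and Theorem 5 with $\gamma=2/a$ and $\delta=1/2$, so that $\eta=2/(a^2p)$. The population has dimension at most $D$ and $O(q^4N^{3/r}\log N)$ attributes.

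Since $p^a\ge p^{r+2}\ge4N$,
$$\Gamma_0\le1+\tfrac14\big(1+2/a^2\big)^a\le1+\tfrac14e^{1/2}<\tfrac32.$$

Recall that $1/\Phi=\max\{N/2^q,\ N^{1/D}/q,\ 1\}$. The first term of $\Gamma$ is at most
$$e^4N4^{-a}\le2e^4N/2^q\le110/\Phi.$$
For the second term, $a-1\ge q/4$ gives $(p-1)/(a-1)\le8N^{1/r}/q$. If $r=D$, this is at most $8/\Phi$. Otherwise $r=a-2$, so $q\le2r+5\le4.5\,r$, and
$$8N^{1/r}/q\le N^{1/r}=2^{q/r}\,(N/2^q)^{1/r}\le23\max\{1,N/2^q\}\le23/\Phi.$$
In both cases the second term of $\Gamma$ is at most $46/\Phi$. This proves (4). □

**Proof of Corollary 2.** We have $\ell\le(q+1)^{D+1}=N^{o(1)}$. Theorems 1 and 4 therefore bound the cost by $N^{-1/D+o(1)}$.

Conversely, the population of Theorem 6(2) has $L_q(H)\le\binom q{\le D}\le\ell$, by (1). Since $2^q\ge N$, its cost is at least $N^{-1/D}/312$. □

**Proof of Theorem 7.** Let $h_2$ be the binary entropy function. Choose the following constants, which depend only on $\varepsilon$:

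- a prime $p\ge5$ with $h_2(1/\log_2p)\le\varepsilon/2$;
- a number $\gamma\in(0,1)$ with $(1+\varepsilon)\log_2\frac2{1+\gamma}>1$;
- $\delta=\varepsilon/4$ and $\eta=\delta\gamma^2/p$.

Put $r=\lceil\log_pN\rceil$ and take the population of Lemma 3. It has $pM=O_\varepsilon(\log N)$ attributes.

*Part 1.* For large $N$ we have $r/q\le1/\log_2p\le1/2$ and $q\le2\log_2N$. The entropy bound on binomial sums gives
$$\binom q{\le r}\le2^{q\,h_2(r/q)}\le N^\varepsilon.$$
Corollary 1 now applies.

*Part 2.* Put $a=\lfloor q/2\rfloor$. For large $N$ we have $a\ge\max\{p,2/\gamma\}$, so Theorem 5 gives
$$\Gamma=N\Big(\frac{1+\gamma}2\Big)^{2a}+\frac1{1-\delta}.$$
The first term tends to 0, by the choice of $\gamma$ and because $2a\ge(1+\varepsilon)\log_2N-2$. The second is at most $1+\varepsilon/3$. So $\Gamma\le1+\varepsilon$ for large $N$. Theorem 2 with $\Gamma_0=\Gamma$ gives $k\,\mathbb U\le(1+\varepsilon)N$. □

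**Proof of Corollary 3.** The minimum in the statement equals $N\Phi$. The upper bound follows from Theorem 3 and the uniform distributions on $S$ and on $H$.

For the lower bound, take the population and views that satisfy (4). If $\mu$ is a $\tau$-cover of $H$, then
$$\frac N\tau\le\sum_i\mathbb E\,\mu(V_i)=\sum_z\mu(z)\sum_ig_i(z)\le\frac{156}\Phi.$$
Hence $\tau\ge N\Phi/156$. □
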